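\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sav}{\operatorname{sav}}
\newcommand{\SAV}{\operatorname{SAV}}
\newcommand{\QP}{\operatorname{QP}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}

\title{Beating the Singleton Clustering:\\ A Logarithmic Threshold in Bounded Arboricity Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In correlation clustering, leaving every vertex alone costs one disagreement per positive edge. The \emph{savings} of a clustering measure how much better it does than this. Cambus, Choo, Miikonen and Uitto (DISC '21) showed that a maximum matching is an optimum clustering when the positive edges form a forest, so there the optimum savings equal the matching number. We ask how well savings can be approximated when the positive edges have arboricity $\lambda$. A maximum matching then loses a factor $\Theta(\lambda)$.

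We show that the answer is $\Theta(\log\lambda)$. For every fixed $\lambda$, an $\cO(\log\lambda)$-approximation can be computed in linear time, or in constantly many MPC rounds with strongly sublinear memory. Improving this ratio by more than a constant factor is NP-hard. On arbitrary graphs in which a constant fraction $\gamma$ of the singleton cost can be saved, we save a fraction $\Omega(\gamma/\log(1/\gamma))$ in polynomial time, and this is also optimal. Finally, if the running time must be polynomial in $\lambda$ as well, then matching is essentially the best one can do: a ratio of $\lambda^{1-\eps}$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}

Correlation clustering~\cite{BBC} turns pairwise judgements of similarity into a partition of the data. The input is a complete signed graph $G=(V,E^+\cup E^-)$. A clustering pays one unit for each positive edge that it cuts and one unit for each negative edge inside a cluster.

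One clustering requires no computation: put every vertex in a cluster of its own, and pay $|E^+|$. This is an $\alpha$-approximation whenever the optimum cost is at least $|E^+|/\alpha$, so on such inputs the usual guarantees do not oblige an algorithm to find any structure. A more demanding measure of a clustering $\cC$ is its \emph{savings},
\[
\sav(\cC)=|E^+|-\operatorname{cost}(\cC).
\]
Equivalently, $\sav(\cC)$ is the number of positive edges inside clusters minus the number of negative edges inside clusters. We write $\SAV(G)$ for its maximum.

Cambus, Choo, Miikonen and Uitto (CCMU)~\cite{CCMU} studied the cost objective when $E^+$ has arboricity $\lambda$. They proved that some optimum clustering has clusters of size at most $4\lambda-2$, and deduced that a maximum matching is optimal on forests. Thus $\SAV(G)$ extends the matching number from forests to all graphs. Their size bound also implies that a maximum matching always achieves a $1/(4\lambda)$ fraction of the optimum savings (Corollary~\ref{cor:matching}), and the clique $K_{2\lambda}$ shows that it can lose a factor $2\lambda-1$. This leads to our question.

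\begin{quote}
\emph{How well can the savings be approximated when the positive edges have arboricity $\lambda$?}
\end{quote}

The size bound makes the problem an instance of weighted set packing with sets of size $\cO(\lambda)$, and for general set packing a nearly linear loss is unavoidable~\cite{HSS}. We show that the loss for clustering is logarithmic.

\subsection{Computational model}

Besides sequential algorithms, we use the Massively Parallel Computation (MPC) model~\cite{KSV} with strongly sublinear memory. The positive edges of an $n$-vertex graph are distributed over machines that hold $\cO(n^\delta)$ words each, where $0<\delta<1$ is an arbitrary constant. In a round, each machine computes locally and then sends and receives $\cO(n^\delta)$ words. Sorting, prefix sums and broadcasting take $\cO(1)$ rounds~\cite{GSZ}. By graph exponentiation~\cite{LW}, all $r$-hop neighborhoods can be gathered in $\cO(\log r)$ rounds, provided that each occupies at most $n^{\delta/2}$ words.

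\subsection{Our contributions}

\begin{enumerate}
\item We give an $\cO(\log\lambda)$-approximation (in expectation) for savings that runs in time $2^{\cO(\lambda^2)}n$. For $\lambda$ up to a small power of $\log n$, it takes $\cO(\log\lambda)$ MPC rounds. For fixed $\lambda$, it can be derandomized in polynomial time. See Theorem~\ref{thm:alg}. The best earlier ratio that we know of is the $\cO(\lambda)$ described above.

\item The ratio is optimal. There is a constant $c>0$ such that, for every sufficiently large fixed $\lambda$, a $(c\log\lambda)$-approximation is NP-hard, even when the maximum positive degree is at most $\lambda$. See Theorem~\ref{thm:hard}(i).

\item We determine what can be saved on arbitrary graphs with $\SAV(G)\ge\gamma|E^+|$, for a small constant $\gamma$. Savings of $\Omega(\gamma/\log(1/\gamma))\cdot|E^+|$ can be found in randomized polynomial time (Theorem~\ref{thm:curve}), and exceeding this by more than a constant factor is NP-hard (Theorem~\ref{thm:hard}(ii)).

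\item The superpolynomial dependence on $\lambda$ is necessary. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm that runs in polynomial time on all complete signed graphs has ratio $n^{1-\eps}$, and hence none has ratio $\lambda^{1-\eps}$. See Theorem~\ref{thm:general}.
\end{enumerate}

\subsection{Outline and notation}

\subsubsection{Outline}

Section~\ref{sec:tech} explains the main ideas. Section~\ref{sec:round} rounds fractional clusterings, and Section~\ref{sec:struct} shows that few candidate clusters suffice in bounded arboricity graphs. These are combined into algorithms in Section~\ref{sec:alg}. The lower bounds are in Section~\ref{sec:hard}, and Section~\ref{sec:open} lists open questions. Three proofs are completed in Appendix~\ref{app}.

\subsubsection{Notation}

Degrees, neighborhoods $N(v)$, connectivity, matchings and vertex covers always refer to positive edges. We write $E^+(C)$ for the positive edges inside $C\subseteq V$, and $\nu$ for the size of a maximum matching. The graph is \emph{$\lambda$-arboric} if $|E^+(C)|\le\lambda(|C|-1)$ for every nonempty $C$. We assume that the integer $\lambda\ge2$ is known, and we set $k=4\lambda$.

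Let $\sigma(u,v)$ be $1$ on positive edges, $-1$ on negative edges, and $0$ if $u=v$. Put
\[
\sigma(X,Y)=\sum_{u\in X}\sum_{v\in Y}\sigma(u,v),
\qquad
g(C)=\tfrac12\sigma(C,C)=2|E^+(C)|-\binom{|C|}{2}.
\]
Then $\sav(\cC)=\sum_{C\in\cC}g(C)$. A \emph{fractional packing} of a family of sets assigns them nonnegative weights so that the sets containing any one element have total weight at most $1$. The \emph{value} of a fractional packing $z$ of subsets of $V$ is $\sum_C z_C\,g(C)$. An $\alpha$-approximation for savings is a clustering that saves at least $\SAV(G)/\alpha$.

\subsection{Further related work}

Most work on correlation clustering approximates the cost. Ailon, Charikar and Newman~\cite{ACN} gave a combinatorial $3$-approximation. The cluster LP was introduced by CCLLNV~\cite{CCLLNV}, and Azizeddin and Kipouridis~\cite{AK} recently announced a ratio slightly below $4/3$. None of these ratios implies positive savings when $\SAV(G)\le|E^+|/5$.

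With arbitrary edge weights, maximizing the weight inside clusters is the clique partitioning problem of Gr\"otschel and Wakabayashi~\cite{GW}. It is also welfare maximization in additively separable hedonic games. Bullinger, Chatziafratis and Shahkar~\cite{BCS} proved $n^{1-\eps}$-hardness for restricted sets of weights that include zero, a weight that complete signed graphs do not have. They also gave an $\cO(\log n)$-approximation when the total weight is nonnegative. For a $\lambda$-arboric graph, that condition forces $n\le4\lambda$.

Charikar and Wirth~\cite{CW} gave an $\cO(\log n)$-approximation for agreements minus disagreements. This objective equals $2\sav(\cC)+|E^-|-|E^+|$, and on sparse graphs it is dominated by $|E^-|$. They also obtained the curve $\gamma/\log(1/\gamma)$ for the advantage of Max-Cut over a random cut, which Khot and O'Donnell~\cite{KO} matched by a reduction from Unique Games. The work of AMMN~\cite{AMMN} gives a ratio logarithmic in the degree for quadratic forms in $\pm1$ variables with sparse support. Our bounds have the same shape as these, but our form has complete support and we use no semidefinite programming.

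\section{Techniques}
\label{sec:tech}

\subsection{Sharing vertices between clusters}

The function $g$ is a difference of two terms that may almost cancel. Losing a few badly chosen vertices can therefore wipe out the savings of a cluster. A uniformly random loss is much milder: if each vertex stays independently with probability $p$, both terms shrink by exactly $p^2$ in expectation.

We therefore sample clusters from a fractional packing at $L$ times their weight and let them overlap. All but an exponentially small fraction of the vertices lie in at most $3L$ sampled clusters, and such a vertex joins each of them with probability exactly $1/(3L)$. We gain a factor $L$ from sampling and lose $9L^2$ from sharing.

\begin{lemma}[Rounding (Informal)]
A fractional packing of clusters of size $\cO(\lambda)$ can be rounded at the loss of a factor $\cO(\log\lambda)$.
\end{lemma}

Rounding to logarithmic congestion and then dividing the contested items goes back to Dobzinski, Nisan and Schapira~\cite{DNS}, who treat monotone subadditive valuations. Our $g$ is neither monotone nor subadditive, which is why we make all the probabilities equal. Discarding the overloaded vertices plays the role of truncation in~\cite{CW}.

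\subsection{Keeping the high-degree vertices}

For the cost objective, CCMU~\cite{CCMU} turn all high-degree vertices into singletons. For savings this fails already on a star. We delete only the vertices that have many neighbors \emph{inside a small vertex cover}. We then show that optimum clusters may be assumed to meet the cover in connected sets. The vertices outside the cover are interchangeable once their neighbors in such a set are fixed, so a few of each kind are enough.

\begin{theorem}[Few candidates (Informal)]
At the loss of a constant factor, one can restrict attention to a family of clusters in which every vertex occurs $2^{\cO(\lambda^2)}$ times.
\end{theorem}

Our vertex cover follows the split into heavy vertices and shallow edges of EHLMO~\cite{EHLMO}. Keeping a bounded number of interchangeable neighbors is the idea behind Solomon's matching sparsifier~\cite{Sol}.

\subsection{Why sharing cannot be improved}

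Sharing suggests the following \emph{quadratic packing} problem for a family $\cS$ of sets:
\[
\QP(\cS)=\max\Big\{\sum_{S\in\cS}y_S^2 \;:\; y\text{ is a fractional packing of }\cS\Big\}.
\]
A set that receives a fraction $y_S$ of each of its elements earns $y_S^2$.

\begin{lemma}[Quadratic packing (Informal)]
Quadratic packing with sets of size $d$ is NP-hard to approximate within $\Omega(\log d)$. The hard instances reduce, up to a constant factor, to maximizing savings in graphs of degree $\poly(d)$.
\end{lemma}

The hardness uses the partition systems of Lund and Yannakakis~\cite{LY} and Feige~\cite{Fei}. A related gadget for packing appears in~\cite{HSS}. To get the full logarithm, we need one partition system that controls all congestion levels up to $\log d$ simultaneously. The reduction to clustering writes the packing constraints as a sum of squares and realizes its coefficients as edge densities near $1/2$.

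\section{Rounding fractional clusterings}
\label{sec:round}

This section applies to every complete signed graph.

\begin{algorithm}[ht]
\caption{Rounding by sharing}
\label{alg:round}
\begin{algorithmic}[1]
\State \textbf{Input}: A fractional packing $z$ of subsets of $V$, and an integer $L\ge1$
\State For every set $C$ and every $r\in\{1,\dots,L\}$, open the \emph{copy} $(C,r)$ independently with probability $z_C$.
\State Let $X$ be the set of vertices that lie in more than $3L$ open copies.
\State Independently, each $v\notin X$ chooses at most one open copy containing it, giving each such copy probability exactly $1/(3L)$.
\State \textbf{Return} one cluster for the vertices that chose each copy, and singletons for all other vertices.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:round}
The clustering $\cC$ returned by Algorithm~\ref{alg:round} satisfies
\[
\E[\sav(\cC)]\ \ge\ \frac1{9L}\sum_C z_C\Big(g(C)-2\cdot3^{-L}|E^+(C)|\Big).
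\]
\end{lemma}

\begin{proof}
Fix the open copies, and let $(C,r)$ be one of them. Any two vertices of $C\setminus X$ both choose it with probability $1/(9L^2)$. Its expected contribution to the savings is therefore $g(C\setminus X)/(9L^2)$. Moreover, $g(C\setminus X)$ is at least $g(C)$ minus the number of edges of $E^+(C)$ that meet $X$.

Now condition only on $(C,r)$ being open, and let $v\in C$. The number $Y$ of other open copies containing $v$ is a sum of independent indicators with mean at most $L$. Hence $\E[3^Y]\le e^{2L}$, and
\[
\Pr[v\in X\mid (C,r)\text{ is open}]=\Pr[Y\ge3L]\le(e^2/27)^L\le3^{-L}.
\]
The conditional expectation of $g(C\setminus X)$ is thus at least $g(C)-2\cdot3^{-L}|E^+(C)|$. Multiply by $z_C/(9L^2)$, and sum over all $C$ and all $L$ values of $r$.
\end{proof}

\section{Structural properties for savings}
\label{sec:struct}

Throughout this section $G$ is $\lambda$-arboric and $k=4\lambda$. The size bound in the first lemma is due to CCMU~\cite{CCMU}, who prove the slightly sharper value $4\lambda-2$. We add the statement about vertex covers.

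\begin{lemma}[Connected cores]
\label{lem:core}
Let $U$ be a vertex cover of $G$. There is an optimum clustering in which every cluster $C$ with $|C|\ge2$ satisfies $g(C)\ge1$ and $|C|\le k$, and both $C$ and its \emph{core} $C\cap U$ are connected.
\end{lemma}

\begin{proof}
Take an optimum clustering with as many clusters as possible, and let $|C|\ge2$. Every way of splitting $C$ strictly decreases the savings. So $g(C)\ge1$, and $\sigma(C_1,C_2)>0$ for every partition of $C$ into two nonempty parts. In particular, $C$ is connected. Also $\binom{|C|}2<2|E^+(C)|\le2\lambda(|C|-1)$, which gives $|C|<k$.

Suppose that the core splits into nonempty sets $Q_1,Q_2$ with no positive edge between them. The set $I=C\setminus U$ spans no positive edge. Partition it into $I_1,I_2$ with $|I_1|=\min\{|Q_1|,|I|\}$. Then
\begin{align*}
\sigma(Q_1\cup I_1,Q_2\cup I_2)
&\le-|Q_1||Q_2|-|I_1||I_2|+|Q_1||I_2|+|I_1||Q_2|\\
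&=-(|Q_1|-|I_1|)(|Q_2|-|I_2|).
\end{align*}
Either $|I_1|=|Q_1|$, or else $|I_1|<|Q_1|$ and $I_2=\emptyset$. In both cases the last expression is at most $0$, a contradiction.
\end{proof}

\begin{corollary}
\label{cor:matching}
$\nu\le\SAV(G)\le k\nu$.
\end{corollary}

\begin{proof}
Clustering along a matching saves its size. Conversely, the pairs inside a cluster $C$ of size at most $k$ can be partitioned into $k$ matchings, and one of them contains at least $|E^+(C)|/k\ge g(C)/k$ positive edges. Sum over the clusters of Lemma~\ref{lem:core}.
\end{proof}

Call a vertex \emph{light} if its degree is at most $k$, and \emph{heavy} otherwise. Let $T$ consist of the light vertices that have no light neighbor, and let $U=V\setminus T$. The set $T$ spans no positive edge, so $U$ is a vertex cover. Let $Z$ consist of the vertices of $U$ with more than $3k^3$ neighbors in $U$.

\begin{lemma}
\label{lem:delete}
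$\SAV(G-Z)\ge\SAV(G)/2$.
\end{lemma}

\begin{proof}
Let $M$ be the vertex set of a maximum matching. It is a vertex cover of size $2\nu$. If $a$ heavy vertices lie outside $M$, then counting their edges gives $4\lambda a\le\lambda(a+|M|)$, so $a\le|M|/3$. Every light vertex of $U\setminus M$ is adjacent to a light vertex of $M$, so there are at most $k|M|$ of these. Hence $|U|\le(k+4/3)|M|\le11\lambda\nu$, and
\[
|Z|\le\frac{2|E^+(U)|}{3k^3}\le\frac{22\lambda^2\nu}{3k^3}\le\frac{\nu}{2k}.
\]
Delete $Z$ from an optimum clustering with clusters of size at most $k$. Each deleted vertex takes at most $k$ positive edges out of its cluster. The savings drop by at most $\nu/2\le\SAV(G)/2$.
\end{proof}

We now define the candidate clusters. For every connected set $Q\subseteq U\setminus Z$ with $1\le|Q|\le k$ and every nonempty $Y\subseteq Q$, let
\[
T(Q,Y)=\{v\in T: N(v)\cap Q=Y\}.
\]
Choose any $\min\{k^2,|T(Q,Y)|\}$ vertices of this set and call them \emph{marked for $Q$}. A \emph{candidate} is a set $C$ with $|C|\le k$ and $g(C)\ge1$ that consists of such a set $Q$ and some vertices marked for $Q$. Let $\cF$ be the family of candidates.

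\begin{theorem}[Few candidates]
\label{thm:cand}
Every vertex lies in $2^{\cO(\lambda^2)}$ candidates, and $\cF$ has a fractional packing of value at least $\SAV(G)/4$.
\end{theorem}

\begin{proof}
A connected set of size at most $k$ is the vertex set of a walk of length at most $2k$ from any of its members. So a vertex of $U\setminus Z$ lies in at most $(3k^3+1)^{2k}$ sets $Q$. A vertex of $T$ has at most $k$ neighbors, so it is marked for at most $k$ times that many sets. At most $2^kk^2$ vertices are marked for one $Q$, and they give at most $(2^kk^2+1)^k$ candidates. This proves the first claim.

Apply Lemma~\ref{lem:core} to $G-Z$ with the vertex cover $U\setminus Z$. Let $C$ be a cluster of size at least two, with core $Q$. As $C$ is connected, $Q$ is nonempty and every vertex of $C\cap T$ lies in some $T(Q,Y)$. For every $Y$ with $|T(Q,Y)|>k^2$, replace $C\cap T(Q,Y)$ by a uniformly random set of the same size drawn from the $k^2$ marked vertices of $T(Q,Y)$. The resulting set $\widetilde C$ induces a graph isomorphic to the one induced by $C$, because $T$ spans no positive edge. Thus $\widetilde C\in\cF$ and $g(\widetilde C)=g(C)$.

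A vertex of $U$ lies in at most one set $\widetilde C$. A vertex $v\in T$ may remain in its own cluster, and it may be drawn by clusters whose cores contain a neighbor of $v$. The cores are disjoint, so there are at most $k$ such clusters, and each draws $v$ with probability at most $k/k^2$. Hence every vertex lies in at most two sets $\widetilde C$ in expectation. It follows that
$z_{C'}=\frac12\sum_C\Pr[\widetilde C=C']$
is a fractional packing of $\cF$. Its value is $\SAV(G-Z)/2$, which is at least $\SAV(G)/4$ by Lemma~\ref{lem:delete}.
\end{proof}

\section{Maximizing savings in bounded arboricity graphs and general graphs}
\label{sec:alg}

Both algorithms compute a fractional packing and apply Lemma~\ref{lem:round}. For bounded arboricity we use the following special case of a result on packing LPs.

\begin{theorem}[Kuhn, Moscibroda and Wattenhofer~\cite{KMW}]
\label{thm:kmw}
Consider a family of sets with profits in $[1,F]$, in which every set has at most $F$ elements and every element lies in at most $F$ sets. A fractional packing with at least half the maximum profit can be computed deterministically in $\cO(\log^2F)$ rounds of message passing on the incidence graph, with $\poly(F)$ work per node.
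\end{theorem}

\begin{theorem}
\label{thm:alg}
On $\lambda$-arboric graphs, there is an $\cO(\log\lambda)$-approximation (in expectation) for savings with the following properties.
\begin{enumerate}
\item[(i)] It runs in time $2^{\cO(\lambda^2)}n$.
\item[(ii)] If $\lambda\le c_\delta(\log n)^{1/6}$, for a constant $c_\delta>0$, it runs in $\cO(\log\lambda)$ MPC rounds with total memory $2^{\cO(\lambda^6)}n$.
\item[(iii)] For fixed $\lambda$, the same ratio can be achieved deterministically in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
Construct $\cF$, and apply Theorem~\ref{thm:kmw} with profits $g(C)$ and $F=2^{\cO(\lambda^2)}$. By Theorem~\ref{thm:cand}, this yields a fractional packing of value at least $\SAV(G)/8$. Run Algorithm~\ref{alg:round} with $L=\lceil\log_3(2k^2)\rceil$. Every candidate satisfies
\[
2\cdot3^{-L}|E^+(C)|\le3^{-L}k^2\le\tfrac12\le\tfrac12 g(C).
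\]
By Lemma~\ref{lem:round}, the expected savings are at least $\SAV(G)/(144L)$. The three implementations are described in Appendix~\ref{app:alg}.
\end{proof}

For general graphs we use the cluster LP. Its solutions are the fractional packings $z$ that cover each vertex with weight exactly $1$. The LP cost of $z$ is $|E^+|$ minus its value.

\begin{theorem}[CCLLNV~\cite{CCLLNV}]
\label{thm:lp}
For every constant $\eps>0$, one can find in randomized polynomial time a solution of the cluster LP, listed by its nonzero coordinates, whose LP cost is at most $1+\eps$ times the optimum clustering cost.
\end{theorem}

\begin{theorem}
\label{thm:curve}
Fix $0<\gamma\le1/2$. On complete signed graphs with $\SAV(G)\ge\gamma|E^+|$, savings can be approximated within $\cO(\log(1/\gamma))$ (in expectation) in polynomial time.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:lp} with $\eps=\gamma/2$. The optimum cost is at most $|E^+|$, so $z$ has value at least $\SAV(G)-\eps|E^+|\ge\SAV(G)/2$. The sets containing a given edge have total weight at most $1$, so $\sum_Cz_C|E^+(C)|\le|E^+|$. With $L=\lceil\log_3(8/\gamma)\rceil$, Lemma~\ref{lem:round} gives expected savings at least
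\[
\frac1{9L}\Big(\frac{\SAV(G)}2-\frac{\gamma|E^+|}4\Big)\ge\frac{\SAV(G)}{36L}.\qedhere
\]
\end{proof}

\section{Hardness of maximizing savings}
\label{sec:hard}

A \emph{label cover} instance consists of a simple bipartite graph with sides $A$ and $B$, alphabets $\Sigma$ and $[R]=\{1,\dots,R\}$, and a map $\pi_{ab}:\Sigma\to[R]$ for each edge $ab$. A labeling gives each $a\in A$ a label $\ell_a\in\Sigma$ and each $b\in B$ a label $j_b\in[R]$. It satisfies $ab$ if $\pi_{ab}(\ell_a)=j_b$. We use the following standard consequence of the PCP theorem and parallel repetition.

\begin{theorem}[Raz~\cite{Raz}; see Feige~\cite{Fei}]
\label{thm:lc}
For every constant $0<\eta\le1/2$, it is NP-hard to distinguish label cover instances in which some labeling satisfies all edges from those in which every labeling satisfies at most an $\eta$ fraction. This holds when each side is regular and the degrees and alphabet sizes are at most $\eta^{-\cO(1)}$.
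\end{theorem}

We first prove that quadratic packing is hard, and then encode it as a clustering problem. In the next lemma, each coordinate $j\in[R]$ partitions $X$ into $D$ parts, and $w_{ij}$ is a weight placed on part $i$ of partition $j$.

\begin{lemma}[Partition system]
\label{lem:part}
Let $h\ge2$ be a power of two and let $D,R\ge1$. There is a set $X\subseteq[D]^R$ with $|X|\le2^h(DR+h)$ that has the following property. Suppose that $w\in[0,1]^{D\times R}$ satisfies $\sum_jw_{ij}\le1$ for all $i$, and $\sum_jw_{x_j,j}\le1$ for all $x\in X$. Then
\[
\frac1D\sum_{i,j}w_{ij}^2\le\frac{17}h+4h\,\mu(w),
\qquad\text{where }\ \mu(w)=\max_j\frac1D\sum_iw_{ij}.
\]
\end{lemma}

\begin{proof}
For $P\subseteq[D]\times[R]$ and $m\in[h]$, let $\mathcal E(P,m)$ be the set of $x\in[D]^R$ such that $(x_j,j)\in P$ for at least $m$ indices $j$. Draw $2^h(DR+h)$ independent uniform points. They miss a given set of density at least $2^{-h}$ with probability at most $e^{-DR-h}$. There are only $h2^{DR}$ pairs $(P,m)$. So we can fix a set $X$ of the required size that meets every $\mathcal E(P,m)$ of density at least $2^{-h}$.

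Let $w$ be as in the statement, and write $\mu=\mu(w)$. For $m\in\{2,4,8,\dots,h\}$, put $P_m=\{(i,j):w_{ij}>1/m\}$ and $\tau=2^{-h/m}\le1/2$. We claim that
\begin{equation}
\label{eq:level}
|P_m|/D\le m(2\tau+m\mu).
\end{equation}
For uniform $x\in[D]^R$, the events $(x_j,j)\in P_m$ are independent. Their probabilities $p_j$ sum to $|P_m|/D$, and $p_j\le m\mu$ by Markov's inequality. If \eqref{eq:level} fails, we can greedily form $m$ disjoint groups of indices, each with $2\tau\le\sum p_j\le2\tau+m\mu$. In each group, some event occurs with probability at least $1-e^{-2\tau}\ge\tau$. Hence $\mathcal E(P_m,m)$ has density at least $\tau^m=2^{-h}$, and it contains a point $x\in X$. For this point $\sum_jw_{x_j,j}>1$, a contradiction.

Entries that are at most $1/h$ contribute at most $1/h$ to $\frac1D\sum w_{ij}^2$, since the row sums are at most $1$. Every other entry lies in $(1/m,2/m]$ for some $m\in\{2,4,\dots,h\}$. By \eqref{eq:level}, these entries contribute at most
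\[
\sum_m\frac4{m^2}\big(2m\,2^{-h/m}+m^2\mu\big)
=\frac8h\sum_m\frac hm\,2^{-h/m}+4\mu\log_2h
\le\frac{16}h+4h\mu.
\]
The last step uses $\sum_{r\ge1}r2^{-r}=2$.
\end{proof}

\begin{lemma}[Hardness of quadratic packing]
\label{lem:qp}
Fix a power of two $h\ge2$. Given a family $\cS$ and an integer $N$, it is NP-hard to distinguish the case that $\cS$ contains $N$ disjoint sets from the case that $\QP(\cS)\le21N/h$. This holds when the sets have size at most $2^h\poly(h)$, each element lies in at most $\poly(h)$ sets, and $|\cS|\le N\poly(h)$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:lc} with $\eta=1/h^2$. Let $N=|A|$, let $D$ be the degree on side $B$, and number the neighbors $a$ of each $b\in B$ by $i_b(a)\in[D]$. Take $X$ from Lemma~\ref{lem:part}. It has constant size and can be found by exhaustive search. The ground set is $A\cup(B\times X)$. For each $a\in A$ and $\ell\in\Sigma$, the family has a member
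\[
S_{a,\ell}=\{a\}\cup\big\{(b,x): b\text{ is adjacent to }a,\ x\in X,\ x_{\pi_{ab}(\ell)}=i_b(a)\big\}.
\]
Members with different indices are treated as distinct. The three size bounds follow from those in Theorem~\ref{thm:lc} and Lemma~\ref{lem:part}.

Suppose that a labeling satisfies all edges. An element $(b,x)$ lies in $S_{a,\ell_a}$ only if $i_b(a)=x_{j_b}$, and this determines $a$. So the $N$ sets $S_{a,\ell_a}$ are disjoint.

Now suppose that every labeling satisfies at most an $\eta$ fraction of the edges, and let $y$ be a fractional packing. For each $b\in B$, define a matrix $w^b$ by
\[
w^b_{i_b(a),j}=\sum_{\ell:\,\pi_{ab}(\ell)=j}y_{a,\ell}.
\]
The packing constraint at $a$ says that $\sum_\ell y_{a,\ell}\le1$, so the rows of $w^b$ sum to at most $1$. The constraint at $(b,x)$ says that $\sum_jw^b_{x_j,j}\le1$. Thus Lemma~\ref{lem:part} applies to $w^b$.

Give each $a$ a random label that equals $\ell$ with probability at least $y_{a,\ell}$, and give each $b$ a label attaining the maximum in $\mu(w^b)$. The expected fraction of satisfied edges is at least $\E_b[\mu(w^b)]$, where $b$ is uniform in $B$. Hence $\E_b[\mu(w^b)]\le\eta$. For each edge $ab$ we have $\sum_\ell y_{a,\ell}^2\le\sum_j(w^b_{i_b(a),j})^2$. Averaging over the edges and using regularity,
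\[
\frac1N\sum_{a,\ell}y_{a,\ell}^2
\le\E_b\Big[\frac1D\sum_{i,j}(w^b_{ij})^2\Big]
\le\frac{17}h+4h\eta=\frac{21}h.\qedhere
\]
\end{proof}

To pass from real coefficients to signs, we use a routine probabilistic fact. It is proved in Appendix~\ref{app:hard}.

\begin{lemma}
\label{lem:block}
Let $\theta\in[-1,1]$, and let $V_1,V_2$ be disjoint sets of $t$ vertices. The pairs between them can be signed so that
\[
\big|\sigma(X,Y)-\theta|X||Y|\big|\le5\sqrt{t|X||Y|}
\]
for all $X\subseteq V_1$ and $Y\subseteq V_2$. The pairs inside $V_1$ can be signed so that the same inequality holds for all $X=Y\subseteq V_1$.
\end{lemma}

\begin{lemma}[From packing to clustering]
\label{lem:encode}
Let $\cS$ be a family of nonempty sets of size at most $d$, with each element in at most $q$ sets. Let $p$ be the maximum number of disjoint sets in $\cS$. For $0<\zeta<1$, put $t=\lceil(5d(d+1)^2/\zeta)^2\rceil$. There is a complete signed graph $G$ with maximum degree at most $tq(d+1)$ and $|E^+|\le|\cS|(d+1)^2t^2$ such that
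\[
\frac p4-\zeta|\cS|\ \le\ \frac{2d}{t^2}\,\SAV(G)\ \le\ \QP(\cS)+\zeta|\cS|.
\]
For fixed $d$ and $\zeta$, it can be constructed in deterministic polynomial time.
\end{lemma}

\begin{proof}
Let $\Omega$ be the union of the sets. Introduce one variable for each index in the disjoint union $\Omega\sqcup\cS$, and consider the quadratic form
\[
\Phi(x)=\frac14\sum_{S\in\cS}x_S^2-\sum_{\omega\in\Omega}\Big(x_\omega-\sum_{S\ni\omega}x_S\Big)^2=\sum_{i,j}W_{ij}x_ix_j,
\]
where $W$ is symmetric. Its nonzero entries are among $W_{\omega\omega}=-1$, $W_{\omega S}=1$ for $\omega\in S$, $W_{SS}=\frac14-|S|$, and $W_{SS'}=-|S\cap S'|$. All of them lie in $[-d,d]$.

\smallskip\noindent\textbf{Construction.}
Write $\widehat S$ for the set consisting of the index $S$ and the elements of $S$. Two indices, possibly equal, are \emph{linked} if some $\widehat S$ contains both. There are at most $|\cS|(d+1)^2$ linked ordered pairs. Create a block $V_i$ of $t$ vertices for each index $i$. If $i$ and $j$ are linked, sign the pairs between $V_i$ and $V_j$ (or inside $V_i$, if $i=j$) by Lemma~\ref{lem:block} with $\theta=W_{ij}/d$. For fixed $t$, such signs can be found by exhaustive search. All other pairs are negative. The bounds on the degree and on $|E^+|$ follow.

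For $C\subseteq V$, let $x^C_i=|C\cap V_i|/t$. If $i$ and $j$ are not linked, then
$\sigma(C\cap V_i,C\cap V_j)=-t^2x_i^Cx_j^C\le t^2(W_{ij}/d)\,x_i^Cx_j^C$.
Therefore
\begin{equation}
\label{eq:form}
\frac{2d}{t^2}\,g(C)\le\Phi(x^C)+e(C),
\qquad\text{where }\ e(C)=\frac{5d}{\sqrt t}\sum_{(i,j)\text{ linked}}\sqrt{x_i^Cx_j^C}.
\end{equation}
If all blocks that meet $C$ are pairwise linked, we also have $\frac{2d}{t^2}g(C)\ge\Phi(x^C)-e(C)$. For any collection of disjoint sets $C$, the Cauchy--Schwarz inequality gives $\sum_C(x_i^Cx_j^C)^{1/2}\le1$. By the choice of $t$, it follows that $\sum_Ce(C)\le\zeta|\cS|$.

\smallskip\noindent\textbf{Lower bound.}
For each of $p$ disjoint sets $S$, form the cluster $C=\bigcup_{i\in\widehat S}V_i$, and leave the other vertices as singletons. The blocks of $C$ are pairwise linked and $\Phi(x^C)=1/4$. This proves the first inequality.

\smallskip\noindent\textbf{Upper bound.}
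Fix a clustering. Say that a cluster $C$ is \emph{short of} $\omega$ if $x^C_\omega<\frac12\sum_{S\ni\omega}x^C_S$. In that case
\[
\Big(x^C_\omega-\sum_{S\ni\omega}x^C_S\Big)^2\ge\frac14\Big(\sum_{S\ni\omega}x^C_S\Big)^2\ge\frac14\sum_{S\ni\omega}(x^C_S)^2,
\]
so the penalty at $\omega$ cancels the positive terms of all sets containing $\omega$. Let $\cS_C$ consist of the sets that contain no element of which $C$ is short. Then $\Phi(x^C)\le\frac14\sum_{S\in\cS_C}(x_S^C)^2$. Define
\[
y_S=\frac12\sum_{C:\,S\in\cS_C}x_S^C.
\]
Only clusters that are not short of $\omega$ contribute to $\sum_{S\ni\omega}y_S$, and each contributes at most $x^C_\omega$. Since $\sum_Cx_\omega^C=1$, the vector $y$ is a fractional packing. Consequently
\[
\sum_C\Phi(x^C)\le\sum_S\ \sum_{C:\,S\in\cS_C}\Big(\frac{x_S^C}2\Big)^2\le\sum_Sy_S^2\le\QP(\cS).
\]
Summing \eqref{eq:form} over the clusters completes the proof.
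\end{proof}

\begin{theorem}
\label{thm:hard}
There are absolute constants $c,c'>0$ for which the following hold.
\begin{enumerate}
\item[(i)] For every sufficiently large fixed $\lambda$, it is NP-hard to approximate $\SAV(G)$ within $c\log\lambda$ on graphs of maximum degree at most $\lambda$, and hence on $\lambda$-arboric graphs.
\item[(ii)] For every sufficiently small fixed $\gamma>0$, it is NP-hard to distinguish $\SAV(G)\ge\gamma|E^+|$ from $\SAV(G)\le c'\gamma|E^+|/\log(1/\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h\ge8$ be a power of two, and take $\cS$ and $N$ from Lemma~\ref{lem:qp}. Apply Lemma~\ref{lem:encode} with $\zeta=1/\poly(h)$ small enough that $\zeta|\cS|\le N/h$. In the first case of Lemma~\ref{lem:qp}, we get $\frac{2d}{t^2}\SAV(G)\ge N/4-N/h\ge N/8$. In the second, we get $\frac{2d}{t^2}\SAV(G)\le22N/h$. With $s=t^2N/(16d)$, it is therefore NP-hard to distinguish
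\[
\SAV(G)\ge s\qquad\text{from}\qquad\SAV(G)\le176s/h.
\]
The quantities $d$, $q$, $t$ and $|\cS|/N$ are all $2^{\cO(h)}$. So there is an absolute constant $c_1$ such that $G$ has maximum degree at most $2^{c_1h}$ and $|E^+|\le2^{c_1h}s$.

For (i), let $h$ be the largest power of two with $2^{c_1h}\le\lambda$.

For (ii), let $h$ be the largest power of two with $2^{c_1h}\le1/\gamma$, so that $|E^+|\le s/\gamma$. Add a star as a new component, bringing the number of positive edges to $m=\lfloor s/\gamma\rfloor$. Optimum savings add over components, and a star has optimum savings at most $1$. In the first case, the savings are now at least $s\ge\gamma m$. In the second, they are at most $176s/h+1$. We may assume that the instance is large enough that $s\ge h$, and then this is $\cO(\gamma m/\log(1/\gamma))$.
\end{proof}

When $\lambda$ is part of the input, it becomes hard to find even one good cluster.

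\begin{theorem}
\label{thm:general}
Let $\eps>0$ be a constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates savings within $n^{1-\eps}$ on all complete signed graphs.
\end{theorem}

\begin{proof}[Proof sketch]
Take a hard instance of maximum clique, and make each of its edges positive with probability slightly above $1/2$. A large clique gives large savings. If there is no large clique, Tur\'an's theorem pushes the positive density of every large set below $1/2$. The full proof is in Appendix~\ref{app:hard}.
\end{proof}

\section{Conclusions and open questions}
\label{sec:open}

For fixed arboricity $\lambda$, the approximation threshold for savings is $\Theta(\log\lambda)$, and it is attained in linear time and in constantly many MPC rounds. If the running time must be polynomial in $\lambda$, the linear ratio of a maximum matching is essentially optimal. We leave three questions.

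\begin{question}
Can the ratio $\cO(\log\lambda)$ be achieved in time $2^{\cO(\lambda)}\poly(n)$?
\end{question}
Our exponent $\lambda^2$ comes from listing the neighborhoods that the vertices of $T$ can have in a core.

\begin{question}
Is the threshold $(c^*+o(1))\ln\lambda$ for some constant $c^*$?
\end{question}
We have not optimized the constants on either side.

\begin{question}
Does Theorem~\ref{thm:general} hold for deterministic algorithms assuming only $\mathrm{P}\ne\mathrm{NP}$?
\end{question}
The random signs in its proof must control all vertex sets of small polynomial size, so they cannot be found by exhaustive search.

\appendix
\section{Deferred proofs}
\label{app}

\subsection{Proofs for Section~\ref{sec:alg}}
\label{app:alg}

\begin{proof}[Proof of Theorem~\ref{thm:alg}, continued]
\textbf{Sequential implementation.}
The sets $T$, $U$ and $Z$ are found by counting neighbors. The graph induced by $U\setminus Z$ has degree at most $3k^3$, so the connected sets $Q$ can be listed in time $2^{\cO(\lambda\log\lambda)}n$. Each $v\in T$ goes through the sets $Q$ that contain one of its neighbors. It is marked for $Q$ if fewer than $k^2$ vertices of $T(Q,N(v)\cap Q)$ have been marked so far. We then list the candidates of each $Q$. The incidence graph of $\cF$ has $2^{\cO(\lambda^2)}n$ nodes and degree $2^{\cO(\lambda^2)}$. Simulating Theorem~\ref{thm:kmw} and Algorithm~\ref{alg:round} on it takes time $2^{\cO(\lambda^2)}n$.

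\smallskip\noindent\textbf{MPC implementation.}
Counting neighbors takes $\cO(1)$ rounds. The sets $Q$ are listed after gathering $k$-hop neighborhoods in $U\setminus Z$, which takes $\cO(\log\lambda)$ rounds. Every vertex of $U\setminus Z$ broadcasts its list to its neighbors in $T$, and each $v\in T$ produces the distinct triples $(Q,N(v)\cap Q,v)$. We sort the triples and keep the first $k^2$ for each pair $(Q,Y)$. One machine can then list the candidates of $Q$.

The algorithm of Theorem~\ref{thm:kmw} takes $\cO(\lambda^4)$ rounds of message passing. Its output at a node is thus determined by a neighborhood of size $2^{\cO(\lambda^6)}$ in the incidence graph. For small enough $c_\delta$, this is at most $n^{\delta/2}$. We gather these neighborhoods in $\cO(\log\lambda)$ rounds, using total memory $2^{\cO(\lambda^6)}n$. Algorithm~\ref{alg:round} takes $\cO(1)$ further rounds.

\smallskip\noindent\textbf{Derandomization.}
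Implement the choice of a vertex by a uniform number in $[3L]$, which indexes its list of open copies. The savings are a sum over copies $(C,r)$ and pairs $\{u,v\}\subseteq C$. The term for such a pair is $\sigma(u,v)$ if both vertices choose $(C,r)$, and $0$ otherwise. It depends only on the numbers drawn by $u$ and $v$ and on which copies containing them are open. For fixed $\lambda$, these are constantly many independent variables, each with a range of constant size. All conditional expectations can therefore be computed exactly in polynomial time, and we fix the variables one at a time without decreasing the expectation.
\end{proof}

\subsection{Proofs for Section~\ref{sec:hard}}
\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Make each pair positive independently with probability $(1+\theta)/2$. We may assume that $X$ and $Y$ are nonempty. Between two blocks, $\sigma(X,Y)$ is a sum of $|X||Y|$ independent signs and has mean $\theta|X||Y|$. Inside a block, $\sigma(X,X)$ is twice a sum of $\binom{|X|}2$ independent signs, and its mean is within $|X|$ of $\theta|X|^2$. In either case, Hoeffding's inequality bounds the probability of deviating from the mean by more than $4\sqrt{t|X||Y|}$ by $2e^{-4t}$. There are at most $4^t$ pairs $(X,Y)$, and $4^t\cdot2e^{-4t}<1$.
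\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume that $\eps<1$. Put $\eta=\eps/6$. By H{\aa}stad~\cite{Has} and Zuckerman~\cite{Zuc}, it is NP-hard to distinguish $n$-vertex graphs $H$ with a clique of size at least $n^{1-\eta}$ from those with no clique larger than $r=\lceil n^\eta\rceil$. Let $\beta=1/(2r)$. Form $G$ by making each edge of $H$ positive independently with probability $(1+\beta)/2$, and making all other pairs negative.

Suppose that $H$ has a clique $C$ of size $s\ge n^{1-\eta}$. Then $g(C)$ has mean $\beta\binom s2$ and variance at most $\binom s2$. By Chebyshev's inequality, $\SAV(G)=\Omega(n^{2-3\eta})$ with probability $1-o(1)$.

Suppose instead that $H$ has no clique larger than $r$, and let $C$ be any set of size $s\ge s_0=128r^2\ln n$. By Tur\'an's theorem, $C$ spans at most $(1-1/r)s^2/2$ edges of $H$. Hence
\[
\E[g(C)]\le(1+\beta)\Big(1-\frac1r\Big)\frac{s^2}2-\binom s2\le-\frac{s^2}{4r}+\frac s2\le-\frac{s^2}{8r}.
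\]
Hoeffding's inequality gives $\Pr[g(C)>0]\le\exp(-s^2/(64r^2))\le n^{-2s}$. There are at most $n^s$ sets of size $s$. So with probability $1-o(1)$, every set with $g(C)>0$ has fewer than $s_0$ vertices. In that event $\SAV(G)\le ns_0/2=\cO(n^{1+2\eta}\log n)$.

The two cases differ by a factor $\Omega(n^{1-5\eta}/\log n)$, which exceeds $2n^{1-\eps}$ for large $n$. An $n^{1-\eps}$-approximation would therefore distinguish them with bounded error. If its guarantee holds only in expectation, we repeat it polynomially many times and keep the best clustering, which suffices because savings are at most $n^2$.
\end{proof}

\end{document}
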